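# A Short Proof of the Frank–Tardos Theorem on Supporting Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $p$ be an integer-valued intersecting supermodular function bounded above by a matroid rank function $r$. Frank and Tardos determined the minimum cost, for nonnegative costs, of a set $T$ with $r(T\cap Y)\ge p(Y)$ for all $Y$. We prove their theorem, including dual integrality and the laminar formula for 0-1 costs, by induction on the total cost. Neither submodular flows, matroid intersection, linear programming duality nor total unimodularity is used. Their common generalization of theorems of Rado and Lovász also receives a short direct proof.

## 1. INTRODUCTION

R. Rado [11] extended Hall's theorem by putting a matroid on one side of a bipartite graph, and L. Lovász [8] extended it by putting a supermodular demand on the other side. A. Frank and É. Tardos [6] joined the two extensions in a min-max theorem on *supporting sets* (Theorem 2.1 below). Its consequences include the weighted matroid intersection theorem of Gröflin and Hoffman [7] and a formula for the cheapest rooted $k$-connected subgraph of a digraph. The purpose of this note is to prove it from the definitions.

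The original proof doubles the ground set, recognizes a submodular flow system, and applies the theorem of Edmonds and Giles [2]. When written out, this route passes through linear programming duality, uncrossing, the total unimodularity of network matrices, and the integrality of totally dual integral systems (see [14]). Later, Frank [3] replaced submodular flows by weighted matroid intersection in the rooted connectivity problem, and gave a polyhedral description by supermodular functions on bi-sets. A reduction to matroid intersection is also available for the free matroid and subadditive demands [4, Theorem 13.4.11]. Bérczi and Frank [1] derived related unweighted results from the theorem of Frank and Jordán [5].

Of the ingredients listed, we keep only one uncrossing step. It shows that multiplying the costs by $k$ multiplies the integer dual optimum by at most $k$. Averaging then produces an element whose cost can be lowered by one, and induction finishes the proof.

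This plan is due to Lovász. It underlies his proof of the Lucchesi–Younger theorem [9] and his duality principles for hypergraphs [10]; see also [13]. Coloring a laminar family by depth is a familiar device, and the pairs of sets used below already occur in [6]. Section 3 follows the edge-deletion method of Rado [12] and Lovász [8]. What is contributed here is the observation that these elementary arguments suffice for the whole Frank–Tardos theorem.

All ground sets are finite. We write $g(X)$ for $\sum(g(v):v\in X)$ and $\chi(X)$ for the incidence vector of $X$. The symbol $\subset$ denotes proper inclusion. A family is *laminar* if any two of its members are disjoint or comparable. A set function $p$ with values in $Z\cup\{-\infty\}$ is *intersecting supermodular* if

$$p(Y)+p(Y')\le p(Y\cap Y')+p(Y\cup Y')\qquad\text{whenever } Y\cap Y'\ne\varnothing .$$

A matroid rank function is integer-valued, monotone and submodular, and it grows by at most one when an element is added.

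For a bipartite graph $G=(A,B;E)$ and sets $F\subseteq E$, $X\subseteq A$, let $\Gamma_F(X)$ be the set of nodes joined to $X$ by an edge of $F$. Let $d_F(v)$ be the number of edges of $F$ at $v$. The following is Theorem 3.3 of [6]. Its case $N=\varnothing$ is Theorem 1.3 of [6], the common generalization of the theorems of Rado and Lovász.

**THEOREM 1.1** (Frank and Tardos [6]). *Let $G=(A,B;E)$ be a bipartite graph, $N\subseteq E$, and $r$ a matroid rank function on $B$. Let $p:2^A\to Z\cup\{-\infty\}$ be intersecting supermodular, and let $g:A\to Z_+\cup\{\infty\}$. Some $R\subseteq E$ satisfies $d_R(v)\le g(v)$ for all $v\in A$ and $r(\Gamma_{N\cup R}(Y))\ge p(Y)$ for all $Y\subseteq A$ if and only if*

$$p(Y)\le g(Y-X)+r\big(\Gamma_N(Y)\cup\Gamma_E(X)\big)\qquad\text{for all } X\subseteq Y\subseteq A. \tag{1.1}$$

The condition is necessary because at most $g(Y-X)$ nodes of $\Gamma_{N\cup R}(Y)$ lie outside $\Gamma_N(Y)\cup\Gamma_E(X)$. Sufficiency is proved in Section 3, independently of Section 2.

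## 2. SUPPORTING SETS

Throughout this section we assume that

$$r \text{ is a matroid rank function on } S,\quad p:2^S\to Z\cup\{-\infty\}\text{ is intersecting supermodular},\quad p\le r. \tag{2.0}$$

A set $T\subseteq S$ is *supporting* if $r(T\cap Y)\ge p(Y)$ for all $Y\subseteq S$. In particular $S$ is supporting. For $c:S\to R_+$ let $\tau(c)$ be the least cost $c(T)$ of a supporting set. Put

$$h(A):=\max\big(p(Y)-r(Y-A):A\subseteq Y\subseteq S\big),$$

and read $0\cdot(-\infty)$ as $0$.

**THEOREM 2.1** (Frank and Tardos [6]). *Assume (2.0). For every $c:S\to R_+$,*

$$\tau(c)=\max\Big(\sum_{A\subseteq S}w(A)h(A):\ w\ge0,\ \sum_{A\subseteq S}w(A)\chi(A)\le c\Big). \tag{2.1}$$

*For integer-valued $c$ the maximum is attained by an integer-valued $w$.*

**THEOREM 2.2** (Frank and Tardos [6]). *Assume (2.0), and let $c$ be $0$ on a set $N\subseteq S$ and $1$ on $S-N$. Then*

$$\tau(c)=\max_{\mathscr F}\sum_{Y\in\mathscr F}\Big[p(Y)-r\Big((N\cap Y)\cup\bigcup\{Z\in\mathscr F:Z\subset Y\}\Big)\Big], \tag{2.2}$$

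*where $\mathscr F$ ranges over the laminar families of distinct subsets of $S$.*

Both theorems will be read off from one statement. By a *pair* we mean $(X,Y)$ with $X\subseteq Y\subseteq S$. Its *value* is $p(Y)-r(X)$, and it *uses* the elements of $Y-X$.

For $c:S\to Z_+$, a *$c$-packing* is a finite sequence of pairs $(X_1,Y_1),\dots,(X_m,Y_m)$ in which each $s\in S$ is used by at most $c(s)$ terms. Repeated terms and the empty sequence are allowed. The value of a packing is the sum of the values of its terms, and $\nu(c)$ denotes the largest value of a $c$-packing. A packing is *sorted* if

$$i<j \text{ and } Y_i\cap Y_j\ne\varnothing\quad\text{imply}\quad X_i\supseteq X_j\text{ and } Y_i\supseteq Y_j. \tag{2.3}$$

**THEOREM 2.3.** *Assume (2.0). For every $c:S\to Z_+$ we have $\tau(c)=\nu(c)$, and this value is attained by a sorted $c$-packing.*

*Proof.* If $T$ is supporting and $(X,Y)$ is a pair, then $p(Y)\le r(T\cap Y)\le r(X)+|T\cap(Y-X)|$, so

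$$p(Y)-r(X)\le |T\cap(Y-X)|. \tag{2.4}$$

Summing (2.4) shows that no $c$-packing has value above $c(T)$. Hence $\nu(c)$ exists and is an integer with $0\le\nu(c)\le\tau(c)$.

**CLAIM 1.** *For every $c:S\to Z_+$ some optimal $c$-packing is sorted.*

*Proof.* Choose an optimal $c$-packing for which $\sum_i i\,(|X_i|+|Y_i|)$ is smallest. Suppose that $i<j$ violate (2.3). Put $(X_i\cup X_j,\,Y_i\cup Y_j)$ in position $i$ and $(X_i\cap X_j,\,Y_i\cap Y_j)$ in position $j$. Each element lies in as many $Y$'s and as many $X$'s as before, so it is used equally often. The value does not drop, since $p$ is intersecting supermodular and $r$ is submodular. But the chosen sum decreases by $(j-i)(|X_j-X_i|+|Y_j-Y_i|)>0$, a contradiction. ∎

**CLAIM 2.** *$\nu(kc)\le k\,\nu(c)$ for every $c:S\to Z_+$ and every positive integer $k$.*

*Proof.* Take a sorted optimal $kc$-packing. Define the *depth* of its $j$th term as the number of indices $i<j$ with $Y_i\cap Y_j\neq\varnothing$. Divide the terms into $k$ classes according to depth modulo $k$. It suffices to show that each class is a $c$-packing.

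Fix $s\in S$, and let $j_1<\dots<j_n$ be the indices $j$ with $s\in Y_j$. By (2.3), an earlier $Y_i$ meets $Y_{j_t}$ if and only if it contains $s$. So term $j_t$ has depth $t-1$. Also $X_{j_1}\supseteq\dots\supseteq X_{j_n}$, so the terms using $s$ form a final segment of $j_1,\dots,j_n$. Their depths are therefore consecutive integers. There are at most $kc(s)$ of these terms, so each class receives at most $c(s)$. ∎

We now prove $\tau(c)\le\nu(c)$ by induction on $c(S)$. Let $T:=\{s:c(s)=0\}$. If $T$ is supporting, then $\tau(c)=0$ and we are done. Otherwise $p(Y)>r(T\cap Y)$ for some $Y$. The set $A:=Y-T$ is nonempty because $p\le r$. Let $k:=|A|$, and for $s\in A$ let $c_s\geq 0$ arise from $c$ by lowering $c(s)$ by one.

Concatenate an optimal $c_s$-packing for each $s\in A$, and append the pair $(T\cap Y,Y)$. This pair has positive value and uses exactly the elements of $A$. Since $\sum_{s\in A}c_s+\chi(A)=kc$, the result is a $kc$-packing. By Claim 2,

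$$\sum_{s\in A}\nu(c_s)<\nu(kc)\le k\,\nu(c).$$

Thus $\nu(c_s)\le\nu(c)-1$ for some $s\in A$. Passing from $c_s$ to $c$ raises the cost of any set by at most one, so the induction hypothesis gives

$$\tau(c)\le\tau(c_s)+1\le\nu(c_s)+1\le\nu(c).\qquad ∎$$

*Proof of Theorem 2.1.* The number $h(A)$ is the largest value of a pair with $Y-X=A$. By (2.4), $h(A)\le|T\cap A|$ for every supporting $T$. Hence $\sum w(A)h(A)\le c(T)$ for every $w$ feasible in (2.1).

If $c$ is integer-valued, take an optimal $c$-packing and let $w(A)$ count its terms with $Y_i-X_i=A$. This $w$ is feasible, and $\sum w(A)h(A)\ge\nu(c)=\tau(c)$.

Now let $c$ be real. We may require $w(A)=0$ whenever $h(A)\le0$, and in particular for $A=\varnothing$. The feasible $w$ then form a compact set, so the maximum $M$ in (2.1) exists. For a positive integer $n$, apply the integer case to $\lfloor nc\rfloor$ and divide the resulting $w$ by $n$. We get $M\ge\tau(\lfloor nc\rfloor)/n\ge\tau(c)-|S|/n$ for every $n$, so $M\ge\tau(c)$. ∎

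*Proof of Theorem 2.2.* For a member $Y$ of a laminar family $\mathscr F$, let $X(Y)$ be the argument of $r$ in (2.2). The pair $(X(Y),Y)$ uses $s$ only if $s\notin N$ and $Y$ is the smallest member containing $s$. So these pairs form a $c$-packing, and the sum in (2.2) is at most $\tau(c)$.

Conversely, take a sorted $c$-packing of value $\tau(c)$ and discard its terms of nonpositive value. Then $X_i\subset Y_i$ for all $i$, because $p\le r$. Also $N\cap Y_i\subseteq X_i$, because no element of $N$ is used. If $i<j$ and $Y_i\cap Y_j\neq\varnothing$, then $Y_j\subseteq X_i$, since by (2.3) an element of $Y_j-X_i$ would be used by both terms.

It follows that the $Y_i$ are distinct and form a laminar family, and that $X(Y_i)\subseteq X_i$ for every $i$. As $r$ is monotone, the sum in (2.2) for this family is at least $\tau(c)$. ∎

**REMARK 1.** Section 2 of [6] introduces $p$ as real-valued, but the proof there uses its integrality. This assumption cannot be dropped: if $S=\{s\}$, $r(S)=c(s)=1$, $p(\varnothing)=0$ and $p(S)=1/2$, the two sides of (2.1) are $1$ and $1/2$. The further hypothesis of [6] that $p$ is nonnegative on singletons was not needed above.

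**REMARK 2.** The reduction in [6] also gives a polynomial algorithm when suitable oracles are available. The induction above proves the min-max theorems only and does not replace that algorithm.

## 3. BIPARTITE GRAPHS

In [6], Theorem 1.1 is obtained from Theorem 2.2 after modifying both $g$ and $p$. It is quicker to delete edges for as long as (1.1) survives.

*Proof of Theorem 1.1.* Assume (1.1). For $R\subseteq E$ and $X\subseteq Y\subseteq A$ put

$$W_R(X,Y):=\Gamma_N(Y)\cup\Gamma_R(X),\qquad \sigma_R(X,Y):=g(Y-X)+r(W_R(X,Y))-p(Y).$$

Then $\sigma_E\ge0$. Let $R$ be an inclusionwise minimal set with $\sigma_R\ge0$. Taking $X=Y$ gives $r(\Gamma_{N\cup R}(Y))\ge p(Y)$, so only the degree bounds remain to be checked. Call $(X,Y)$ *tight* if $\sigma_R(X,Y)=0$.

**CLAIM.** *If $(X,Y)$ and $(X',Y')$ are tight and $Y\cap Y'\ne\varnothing$, then $(X\cap X',Y\cap Y')$ is tight.*

*Proof.* Replace the two pairs by their componentwise intersection and union. The sum of the $g$-terms is unchanged, and the sum of the $p$-values does not decrease. The two new $W$-sets lie in the intersection and the union of the old ones, respectively, so the sum of the ranks does not increase. Hence

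$$\sigma_R(X\cap X',Y\cap Y')+\sigma_R(X\cup X',Y\cup Y')\le0,$$

and both terms are nonnegative. ∎

Suppose that some $v\in A$ is incident with $d>g(v)$ edges $e_1=vb_1,\dots,e_d=vb_d$ of $R$, where $d=d_R(v)$. By the minimality of $R$, for each $i$ there is a pair $(X_i,Y_i)$ with $\sigma_{R-e_i}(X_i,Y_i)<0$. Deleting one edge lowers the rank by at most one. So this pair is tight, $v\in X_i$, and adding $b_i$ to $W_{R-e_i}(X_i,Y_i)$ raises its rank.

Let $X:=\bigcap_i X_i$ and $Y:=\bigcap_i Y_i$. Then $v\in X$, and $(X,Y)$ is tight by the Claim. Put $U:=W_R(X-v,Y)$. The set $U\cup\{b_1,\dots,b_{i-1}\}$ is contained in $W_{R-e_i}(X_i,Y_i)$, so by submodularity its rank also rises when $b_i$ is added. Therefore

$$r(W_R(X,Y))=r(U\cup\{b_1,\dots,b_d\})=r(U)+d.$$

This gives $\sigma_R(X-v,Y)=\sigma_R(X,Y)+g(v)-d<0$, a contradiction. ∎
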